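# The Price of Forgetting in Covariance Learning with k Variables per Connection

Claude

*Autonomous unpublished manuscript*

**Abstract** An associative memory that learns on-line must forget, and with a constant decay rate it keeps only $1/e$ of the capacity of batch learning. This paper asks how much of that loss is unavoidable when each connection is an arbitrary linear system with $k$ variables. We prove that the fraction kept is at most $1/(1+4/(\pi^2k))$, even if the coefficients vary with time and from connection to connection. The constant $4/\pi^2$ is sharp as $k\to\infty$. Constant decay is not optimal even for $k=1$: doubling and erasing the weights in turn keeps $2/5$.

## 1 Introduction

The subject of this paper is the capacity that an associative memory loses by having to forget.

A network that receives items without end would ideally keep equal Hebbian traces of the last $M$ items and no trace of the others. To subtract an item exactly when it expires, however, each connection would have to remember $M$ numbers. Weight decay needs only one. Akaho [1] optimized the decay rate and found that the resulting capacity is a fixed fraction of the batch capacity.

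That fraction could be the price of forgetting itself, of keeping only one number, or of decaying all weights in the same way at all times. To separate these causes, we give each connection $k$ variables and optimize over every linear way of updating them. The best relative loss turns out to be $(4/\pi^2+o(1))/k$.

Section 2 describes the model, and section 3 states the main theorem. Section 4 gives simple rules for small $k$. All proofs are in section 5.

## 2 Associative memory model

With batch Hebbian learning, $n$ neurons recall about $n/(4\log n)$ random items without error [11]. Forgetting by decay or by bounded weights was studied in [12][14], and recently in [9]. The decay rate is optimized in [1] and, for sequence buffers, in [6]. Several decay laws are compared numerically in [13].

The closest model with several variables is that of Benna and Fusi [2], who use a chain of linear variables to approximate a power-law trace. Lahiri and Ganguli [8] bound the memory curves of finite-state stochastic synapses. Linear systems that approximate a sliding window are constructed in [15]. To our knowledge, the best capacity for a given number of linear variables has not been determined.

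We use non-sparse coding. The items $\boldsymbol s(1),\boldsymbol s(2),\dots$ are independent and uniform on $\{\pm1\}^n$, and $x_{ij}(t)=s_i(t)s_j(t)$. In a *linear rule*, the connection from $j$ to $i\ne j$ has a state $y_{ij}(t)\in\mathbb R^{k_{ij}}$, initially zero, and

$$y_{ij}(t)=D_{ij}(t)\,y_{ij}(t-1)+b_{ij}(t)\,x_{ij}(t),\qquad w_{ij}(t)=c_{ij}(t)\cdot y_{ij}(t).\tag{1}$$

The matrices $D_{ij}(t)$ and vectors $b_{ij}(t),c_{ij}(t)$ are arbitrary but do not depend on the items. The rule is *time-invariant* if they do not depend on $t$. Its *size* is the average of $k_{ij}$. The rule of [1] has $k_{ij}=1$ and $D_{ij}=1-\varepsilon$.

Every linear rule has a *kernel* $h_{ij}$, defined by

$$w_{ij}(t)=\sum_{m=0}^{t-1}h_{ij}(t,m)\,x_{ij}(t-m).$$

The item of age $m$ is *recalled* at time $t$ if

$$s_i(t-m)\sum_{j\ne i}w_{ij}(t)\,s_j(t-m)>0\quad\text{for all }i.\tag{2}$$

## 3 Memory capacity and optimal forgetting

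For $\eta>0$, put

$$M=\Big\lfloor\frac{\eta\,n}{4\log n}\Big\rfloor .$$

A sequence of rules, one for each $n$, *attains* $\eta$ if the $M$ newest items are all recalled at time $t$ with probability tending to 1 as $n\to\infty$. This must hold uniformly for $t$ beyond some $t_0(n)$. Let $\eta_k$ be the supremum of the values attained by linear rules of size at most $k$.

**Theorem 1** *For every $k>0$,*

$$\eta_k\le\frac{1}{1+\dfrac{4}{\pi^2k}}.\tag{3}$$

*As $k\to\infty$,*

$$\eta_k=1-\frac{4+o(1)}{\pi^2k}.\tag{4}$$

*The rate (4) is achieved by time-invariant rules with symmetric weights and at most $k$ variables at every connection.*

In the rule that achieves (4), each connection is a bank of damped oscillators. Half of its variables cover the frequencies below $\Omega\simeq\pi k/(2M)$, and these frequencies are common to all connections. The other half differ between connections. A frequency $\omega>\Omega$ is carried by a fraction of about $(\Omega/\omega)^2$ of them, and each neuron assembles the full spectrum by summing its inputs.

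## 4 Some rules with few variables

We first record the value for constant decay. It is given as $1/2e$ in [1], where equation (21) sums $(1-\varepsilon)^\mu$ in a variance that requires $(1-\varepsilon)^{2\mu}$. The corrected value is $1/e$. The new point of the next theorem is its second part.

**Theorem 2** *Suppose that each connection has one variable.*

*(a) For time-invariant rules, the supremum of attained values is $1/e$, even if the decay rates differ between connections.*

*(b) For suitable phases $\phi_{ij}=\phi_{ji}$, every $\eta<2/5$ is attained by*

$$w_{ij}(t)=d_{ij}(t)\,w_{ij}(t-1)+x_{ij}(t),\qquad d_{ij}(t)=\begin{cases}0&t\equiv\phi_{ij}\pmod{2M},\\2&t\equiv\phi_{ij}+M\pmod{2M},\\1&\text{otherwise.}\end{cases}\tag{5}$$

Under (5), a recent item is as likely to have been doubled as erased, so its mean trace does not decay at all for $M$ steps.

With more variables, one can use the familiar method of keeping sums over blocks of time.

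**Theorem 3** *For every integer $k\ge2$, we have $\eta_k\ge1-1/(2k-1)$.*

This has the constant $1/2$ in place of $4/\pi^2=0.405\ldots$, so it is not asymptotically optimal. For small $k$ the theorems give the following bounds, rounded outward.

| $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| lower bound on $\eta_k$ | 0.400 | 0.666 | 0.800 | 0.888 | 0.947 |
| upper bound on $\eta_k$ | 0.712 | 0.832 | 0.881 | 0.926 | 0.962 |

## 5 Proof of theorems

We first reduce recall to a problem about kernels. We then prove (3) by a rank argument and (4) by a construction.

A *Rademacher sum* is a linear combination $X$ of independent uniform signs. If its variance is $v$, then $\mathbb Ee^{\beta X}\le e^{\beta^2v/2}$ and $\mathbb EX^4\le3v^2$. We write $\ell=\log n$, and $\|\cdot\|$ for the Frobenius norm.

Fix $t$ and put $x^{ij}_\mu=x_{ij}(t-\mu)$. The left side of (2) equals

$$S_i(m)+\sum_{j\ne i}\sum_{\mu\ne m}h_{ij}(t,\mu)\,x^{ij}_\mu x^{ij}_m,\qquad S_i(m)=\sum_{j\ne i}h_{ij}(t,m).\tag{6}$$

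For fixed $(i,m)$, the second term is a Rademacher sum. We call it the *crosstalk*.

**Lemma 1** *Suppose that for each $M$ we have a random linear connection whose kernel is either time-invariant or, for $t\ge3M$, periodic in $t$ with a fixed period at most $2M$. Suppose that $|h|\le C$ and $\sum_mh^2\le CM$, and that for $t\ge3M$,*

$$\mathbb Eh(t,m)\ge1\quad(m<M),\qquad \mathbb E\sum_mh(t,m)^2\le(V+o(1))M.$$

*Then symmetric rules built from these connections attain every $\eta<1/V$.*

*Proof.* Draw a connection independently for each unordered pair. By Hoeffding's inequality and a union bound, some outcome satisfies

$$S_i(m)\ge(1-o(1))n,\qquad \sum_{j,\mu}h_{ij}(t,\mu)^2\le(V+o(1))nM$$

for all $i$, all $m<M$ and all $t\ge 3M$. In the time-invariant case it suffices to bound the full sum over $\mu\ge0$.

Fix this outcome. Then (6) is nonpositive with probability at most $n^{-2/(\eta V)+o(1)}$, and there are fewer than $n^2$ pairs $(i,m)$. □

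The converse needs more care, because a few large coefficients can make the crosstalk non-Gaussian or correlate the neurons. From here to the end of the proof of (3), $\mathbb E$ applied to a kernel or its matrix denotes the average over connections.

**Lemma 2** *Suppose that $\eta$ is attained. After multiplying the vectors $c_{ij}(t)$ by nonnegative scalars, there are arrays $h'_{ij}(t,\cdot)$, obtained from $h_{ij}(t,\cdot)$ by setting at most $\ell^6$ entries to zero, such that uniformly in $t\ge t_0$,*

$$\mathbb E\sum_mh'^2\le\Big(\frac1\eta+o(1)\Big)M,\qquad \sum_{m<M}\big(1-\mathbb Eh'(t,m)\big)_+=o(M),\qquad \mathbb E\sum_mh^2\le4n.\tag{7}$$

*Proof.* Take any sequence of times $t\ge t_0(n)$. For neuron $i$, regard $h_{ij}(t,\mu)$ as an array with rows $j$ and columns $\mu$. Its norm $\sigma_i$ is positive, since otherwise (2) fails surely.

Call a row or column *heavy* if its squared norm exceeds $\ell^{-6}\sigma_i^2$. There are at most $\ell^6$ of each. Let $h'$ be the array with these rows and columns set to zero, and put

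$$\rho_i=\max\{\|h'\|,\ \sigma_i/(4\sqrt\ell)\}.$$

Fix $0<\gamma<1$. Call $(i,m)$ *bad* if $m<M$, column $m$ is not heavy, and $S_i(m)<(2-\gamma)\sqrt\ell\,\rho_i$. We claim that for large $n$ there are fewer than $\gamma nM$ bad pairs.

If a bad pair had $\rho_i=\sigma_i/(4\sqrt\ell)$, then $S_i(m)<\sigma_i/2$, while the crosstalk has variance $(1-o(1))\sigma_i^2$. The Paley–Zygmund inequality would give an error with probability bounded away from zero. So for every bad pair the array $g=h'/\rho_i$ has norm 1, and its rows and columns have squared norms at most $\delta=16\ell^{-5}$.

For a bad pair, write the crosstalk as $-\rho_iX+Y$, where

$$X=-\sum_j\sum_{\mu\ne m}g_{j\mu}\,x^{ij}_\mu x^{ij}_m .$$

The remainder $Y$ is symmetric and independent of $X$. Put $\theta=(2-\gamma/2)\sqrt\ell$ and

$$Z=e^{\theta X-\theta^2/2}\,\mathbf 1\{|X-\theta|\le\ell^{1/4},\ Y\le0\}.$$

For large $n$ we have $Z\le n^{2-\gamma/2}$, and $Z>0$ implies an error.

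Since $\theta^4\delta\to0$, we have $\mathbb Ee^{\theta X}=\prod\cosh(\theta g_{j\mu})=(1+o(1))e^{\theta^2/2}$. Under the law tilted by $e^{\theta X}$, the variable $X$ has mean $\sum g_{j\mu}\tanh(\theta g_{j\mu})=\theta+o(1)$ and variance at most 1. Hence $\mathbb EZ\ge1/2-o(1)$.

Now take a second bad pair $(\tilde\imath,\tilde m)$, with corresponding $\tilde g,\tilde X,\tilde Z$. Let $z_\mu=s_i(t-\mu)s_{\tilde\imath}(t-\mu)$, so that $x^{\tilde\imath j}_\mu=z_\mu x^{ij}_\mu$. Let $T$ be the part of $X+\tilde X$ with $j\notin\{i,\tilde\imath\}$ and $\mu\notin\{m,\tilde m\}$. Given $z$ and all $x^{ij}_m,x^{ij}_{\tilde m}$, it is a Rademacher sum of variance at most $2+2Q$, where

$$Q=z_{\tilde m}\sum_{j,\mu}g_{j\mu}\tilde g_{j\mu}\,z_\mu\,x^{ij}_mx^{ij}_{\tilde m}$$

is summed over the same range.

If $i\ne\tilde\imath$, then $Q$ is conditionally a Rademacher sum in the $z_\mu$. If $i=\tilde\imath$, it is one in the products $x^{ij}_mx^{ij}_{\tilde m}$. Its variance is at most $\delta$, by the column bound in the first case and the row bound in the second. Thus

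$$\mathbb Ee^{\beta T}\le\exp(\beta^2+\beta^4\delta/2).$$

The omitted parts of $X$ and $\tilde X$ are Rademacher sums of variance at most $2\delta$ each. Hölder's inequality with exponents $(1-2\ell^{-2})^{-1},\ell^2,\ell^2$ gives $\mathbb Ee^{\theta(X+\tilde X)}\le e^{\theta^2+o(1)}$. Therefore $\mathbb EZ\tilde Z\le1+o(1)$.

If there were $N\ge\gamma nM$ bad pairs, the second moment inequality would give an error with probability at least

$$\frac{(1/4-o(1))N^2}{Nn^{2-\gamma/2}+(1+o(1))N^2}\longrightarrow\frac14 .$$

This proves the claim.

Rescale the inputs of each neuron so that $\rho_i=(n-1)/(2\sqrt\ell)$. Then $\sigma_i\le2(n-1)$, and the first and third parts of (7) follow.

Let $K_i(m)$ be the average of $h'_{ij}(t,m)$ over $j$. By Cauchy–Schwarz,

$$\sum_{m<M}\Big|K_i(m)-\frac{S_i(m)}{n-1}\Big|\le2\sqrt{\ell^6(M+n)}=o(M),\qquad \sum_mK_i(m)^2=O(M).$$

Outside a fraction $\gamma+o(1)$ of the pairs, $S_i(m)/(n-1)\ge1-\gamma/2$. Applying Cauchy–Schwarz to the exceptional pairs, the average over $i$ of $\sum_{m<M}(1-K_i(m))_+$ is $O(\sqrt\gamma\,M)+o(M)$. Since $\gamma$ is arbitrary, convexity gives the second part of (7).

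Finally, set $c_{ij}(t)=0$ for the heavy rows. Then $h$ and $h'$ differ only in the heavy columns. □

The constant in (3) comes from the following sequence.

**Lemma 3** *For $\tau>1$ there is an analytic function $F(z)=\sum_{r\ge0}F_rz^r$ on the unit disc such that*

1. *$|F|\ge\tau$ in the disc, and all $F_r\ge0$;*
2. *$\sum_{r<M}F_r\le e(M+\tau)$ for every $M\ge2$;*
3. *$\sum_r(F_r-1)^2\le\tau^2-(4/\pi-o(1))\tau$ as $\tau\to\infty$.*

*Proof.* Define

$$\log F(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\log\max\Big\{\tau,\frac1{|1-e^{i\theta}|}\Big\}\,d\theta .$$

Its real part is at least $\log\tau$. Let $2\tau\sin(\theta_0/2)=1$. Integrating by parts, the Taylor coefficient of $\log F$ of order $r\ge1$ is

$$\frac1{\pi r}\int_0^{\theta_0}\cot(\theta/2)\sin r\theta\,d\theta .$$

This is nonnegative because the cotangent is positive and decreasing. Exponentiating proves part 1.

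Put $R=(1-z)F$. Then $\log R$ is the same integral with boundary data $\log\max\{1,\tau|1-e^{i\theta}|\}$. These data are Lipschitz, even, and zero near $\theta=0$. So $\log R$ is continuous on the closed disc and analytic near $z=1$, with $R(1)=1$.

On the circle, and hence in the disc, $|R|\le|1+\tau(1-z)|$. Therefore $F(1-1/M)\le M+\tau$, which gives part 2.

The function $z(R-1-\log R)/(1-z)^2$ is analytic in the disc, continuous on its closure, and zero at the origin. Its mean on the circle is therefore zero. On the circle $z/(1-z)^2=-|1-z|^{-2}$. Taking real parts and using Parseval's identity,

$$\sum_r(F_r-1)^2=\frac1{2\pi}\int\frac{|R-1|^2}{|1-z|^2}\,d\theta=\frac1{2\pi}\int\frac{|R|^2-1-\log|R|^2}{|1-z|^2}\,d\theta .\tag{8}$$

Let $\nu(x)=1$ for $x\le1$ and $\nu(x)=(1+2\log x)/x^2$ for $x>1$. This function is nonincreasing, and $\int_0^\infty\nu=4$. By (8),

$$\tau^2-\sum_r(F_r-1)^2=\frac{\tau^2}{\pi}\int_0^\pi\nu(\tau|1-e^{i\theta}|)\,d\theta\ge\frac\tau\pi\int_0^{\pi\tau}\nu(x)\,dx .$$

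This proves part 3. □

**Lemma 4** *Fix $k>0$. Let $H=(H_{uv})_{0\le u,v<M}$ be random matrices with $\mathbb E\operatorname{rank}H\le k$ and $\sum_{u+v<M}(1-\mathbb EH_{uv})_+=o(M^2)$. Then*

$$\mathbb E\|H\|^2\ge\Big(\frac12+\frac4{\pi^2k}-o(1)\Big)M^2.$$

*Proof.* Apply lemma 3 with $\tau=2M/(\pi k)$. For $N\le M$, define $M\times M$ matrices by $A_{uv}=F_{N-1-u-v}$ and $B_{uv}=1$ when $u+v<N$, with zeros elsewhere.

After reversing its columns, the nonzero block of $A$ is a triangular Toeplitz matrix with symbol $F$. Its inverse is the triangular Toeplitz matrix with symbol $1/F$, whose operator norm is at most $1/\tau$. So $A$ has $N$ singular values of at least $\tau$.

By the Eckart–Young theorem [5], the squared distance from $A$ to a matrix of rank $r$ is at least the sum of the squared singular values of $A$ after the largest $r$. Hence

$$\mathbb E\|H-A\|^2\ge(N-k)\tau^2 .$$

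We also have $\|A-B\|^2\le N\sum_r(F_r-1)^2$ and $\|B\|^2\ge N^2/2$. The identity

$$\|H\|^2=\|H-A\|^2-\|A-B\|^2+\|B\|^2+2\langle H-B,A\rangle$$

and the nonnegativity of $A$ now give

$$\mathbb E\|H\|^2\ge\Big(\frac4\pi-o(1)\Big)N\tau-k\tau^2+\frac{N^2}2-2\sum_{u+v<N}A_{uv}(1-\mathbb EH_{uv})_+ .$$

Fix $\gamma>0$. By part 2 of lemma 3, each $A_{uv}$ has average $O(1/\gamma)$ over $(1-\gamma)M\le N\le M$. So the last sum is $o(M^2)$ for some $N$ in this range. Substitute the value of $\tau$ and let $\gamma\to0$. □

*Proof of (3).* Suppose that $\eta$ is attained, and apply lemma 2. Fix $t\ge t_0+M$. For each connection put

$$H_{uv}=h(t+u,u+v),\qquad H'_{uv}=h'(t+u,u+v),\qquad0\le u,v<M .$$

The entry $H_{uv}$ is the effect of the input at time $t-v$ on the weight at time $t+u$. By (1), this effect passes through $y_{ij}(t)$. Hence $\operatorname{rank}H\le k_{ij}$.

Row $u$ omits the ages $m<u$. Since $h'^2\ge2h'-1$, (7) shows that these ages contribute at least $u-o(M)$ to $\mathbb E\sum_mh'^2$. Therefore

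$$\mathbb E\|H'\|^2\le\Big(\frac1\eta-\frac12+o(1)\Big)M^2,\qquad\sum_{u+v<M}(1-\mathbb EH'_{uv})_+=o(M^2).\tag{9}$$

It remains to transfer (9) to a matrix of small rank. Let $\Pi$ be the orthogonal projection on the row space of $H$. Obtain $H''$ from $H$ by setting to zero each column $v$ with $\Pi_{vv}>M^{-1/2}$. There are at most $k_{ij}\sqrt M$ such columns, and $\operatorname{rank}H''\le k_{ij}$.

On these columns, Cauchy–Schwarz gives $\mathbb E\sum|H'_{uv}|=O(M^{7/4})$. On the other columns, $H_{uv}^2$ is at most $M^{-1/2}$ times the squared norm of row $u$. Each row has at most $\ell^6$ entries where $H\ne H'$, and $H'$ vanishes there. Their mean total square on the retained columns is thus at most $4\ell^6n\sqrt M=o(M^2)$.

Consequently

$$\mathbb E\|H''\|^2\le\mathbb E\|H'\|^2+o(M^2),\qquad \mathbb E\sum_{u,v}|H''_{uv}-H'_{uv}|=o(M^2).$$

So (9) holds for $H''$, and lemma 4 gives $1/\eta\ge1+4/(\pi^2k)$. □

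*Proof of (4).* By (3), only a construction is needed. We design the falling edge of the mean kernel, distribute its frequencies among the connections, and then realize each share with $k$ variables. Fix $0<\delta<1$.

*The falling edge.* Let $p(\omega)=\min\{1,\omega^{-2}\}$. For $\kappa$ in the Sobolev space $W^{1,2}(0,\infty)$ with $\kappa(0)=1$, put $g=-\kappa'$, let $\hat g$ be its Fourier transform, and define

$$J(\kappa)=\int_0^\infty\kappa^2+\frac1{2\pi}\int_{\mathbb R}\frac{|\hat g(\omega)|^2}{\omega^2}\Big(\frac1{p(\omega)}-1\Big)d\omega .$$

On the right half-plane, define

$$\log G(z)=\frac1{2\pi}\int_{\mathbb R}\frac{z}{z^2+\omega^2}\log p(\omega)\,d\omega .$$

Then $|G(i\omega)|^2=p(\omega)$, and $G$ is analytic near $0$ with $G(0)=1$. Also $\log G+\log(1+z)$ is bounded and continuous up to the boundary, because its boundary real part becomes Lipschitz when the half-plane is mapped to the disc.

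Thus $G$ and $(1-G)/z$ belong to the Hardy space $H^2$. By the Paley–Wiener theorem, they are the Laplace transforms of $g$ and $\kappa$ for a real admissible $\kappa$.

The integral of $(G-1-\log G)/z^2$ along the imaginary axis vanishes by Cauchy's theorem. As in (8), this gives

$$\int_0^\infty\kappa^2=\frac1{2\pi}\int\frac{p-1-\log p}{\omega^2}\,d\omega,\qquad\text{so}\qquad J(\kappa)=\frac1{2\pi}\int\frac{\log(1/p)}{\omega^2}\,d\omega=\frac2\pi .$$

The weight $(1/p-1)/\omega^2$ is bounded, so $J$ is continuous in the Sobolev norm. We may therefore replace $\kappa$ by a smooth function on $\mathbb R$ that equals 1 on $(-\infty,0]$, vanishes for large arguments, and has $J(\kappa)\le2/\pi+\delta$. Now $\hat g$ decreases rapidly.

*Distributing the frequencies.* Divide $[0,\infty)$ into cells of length $1/L$, with $L$ an integer. Let $\bar p$ be the even step function equal to the mean of $p$ on each cell. These means are at most 1 and sum to $2L$.

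We select cells by systematic sampling [10]. Lay intervals with these lengths end to end, and select those containing one of $U,U+1,\dots,U+2L-1$, where $U$ is uniform on $[0,1)$. Exactly $2L$ cells are selected, each with probability $\bar p$. Let $I$ be the closed union of these cells and their mirror images. It always contains $[-1,1]$.

Define a real random function $\psi=\kappa+\xi$ by

$$\hat\xi(\omega)=\frac{\hat g(\omega)}{i\omega}\Big(1-\frac{\mathbf 1_I(\omega)}{\bar p(\omega)}\Big).$$

Since $1/\bar p\le(1+|\omega|)^2$, the function $\psi$ is bounded uniformly in $I$. Its derivative has transform $-\hat g\mathbf 1_I/\bar p$, so its spectrum lies in $I$.

Moreover $\mathbb E\xi=0$, and $\mathbb E\int\xi^2$ is the second term of $J$ with $\bar p$ in place of $p$. By dominated convergence we can fix $L$ so that

$$\int_0^\infty\kappa^2+\mathbb E\int_{\mathbb R}\xi^2\le\frac2\pi+2\delta .$$

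For large $\Lambda$, put $\varphi(y)=\psi(\Lambda(y-1))$. Then

$$\mathbb E\varphi=1\ \text{ on }[0,1],\qquad\mathbb E\int_0^\infty\varphi^2\le1+\frac{2/\pi+2\delta}\Lambda .\tag{10}$$

*Realization with $k$ variables.* Let $P=1+\delta$ and $\lambda=\log\Lambda$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and supported in $(-\delta/2,1+\delta/2)$.

The $r$-th derivative of $\chi(y)e^{\lambda y}$ is $O_r(\Lambda^2\lambda^r)$. Multiply its Fourier transform by a smooth even cutoff at scale $\sqrt\Lambda$, equal to 1 for $|\omega|\le\sqrt\Lambda/2$. Repeated integration by parts shows that this gives a real Schwartz function $\zeta$, with spectrum in $[-\sqrt\Lambda,\sqrt\Lambda]$, such that

$$|\zeta(y)-\chi(y)e^{\lambda y}|=O\big(\Lambda^{-2}(1+y^2)^{-1}\big).$$

Define

$$f(y)=e^{-\lambda y}\sum_{r\in\mathbb Z}(\zeta\varphi)(y-rP).$$

The spectrum of $\zeta\varphi$ lies in $4L$ intervals of length $\Lambda/L+2\sqrt\Lambda$. The periodic sum is therefore a real trigonometric polynomial with at most $2P\Lambda/\pi+O(\sqrt\Lambda)$ frequencies, counting both signs.

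The kernel $h(m)=f(m/M)$ is produced by a time-invariant rule (1) with that many real variables. Each conjugate pair of frequencies uses one damped rotation of the plane. Taking $\Lambda=\pi k/(2+4\delta)$, we need at most $k$ variables when $k$ is large.

For $y\ge0$,

$$f(y)=\sum_{r\ge0}e^{-\lambda rP}(\chi\varphi)(y-rP)+O(\Lambda^{-2}e^{-\lambda y}).$$

The terms of the sum have disjoint supports, and only $r=0$ contributes on $[0,1]$. By (10),

$$\mathbb Ef\ge1-O(\Lambda^{-2})\ \text{ on }[0,1],\qquad\mathbb E\int_0^\infty f^2\le1+\frac{2/\pi+2\delta}\Lambda+O(\Lambda^{-2}).$$

For fixed $k$, the function $f$ is continuous and bounded by a deterministic multiple of $e^{-\lambda y}$. Hence $M^{-1}\mathbb E\sum_mh(m)^2\to\mathbb E\int_0^\infty f^2$. After multiplying $h$ by $1+O(\Lambda^{-2})$, lemma 1 applies with

$$V=1+\frac{(2/\pi+2\delta)(2+4\delta)}{\pi k}+O_\delta(k^{-2}).$$

Let $k\to\infty$ and then $\delta\to0$. □

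*Proof of theorem 2.* (a) The kernel $h(m)=e^{(1-m/M)/2}$ satisfies lemma 1 with $V=e$.

For the converse, apply lemma 2 at a time $t\ge\max\{t_0,M^2\}$. Each kernel has the form $h(m)=cd^m$. We claim that for $(1-\gamma)M\le m<M$,

$$\sum_\mu h'(\mu)^2\ge(e-o(1))(1-\gamma)M\,h(m)^2 .$$

If $|d|\ge1-M^{-3/2}$, the ages between $M$ and $5M$ already give this. Otherwise put $r=\lceil\ell^6\rceil$. The sum is then at least $(1-o(1))c^2d^{2r}/(1-d^2)$, and $(1-d^2)d^{2(m-r)}\le1/(e(m-r))$. This proves the claim.

By (7), some $m$ in this range has $\mathbb Eh(m)^2\ge(\mathbb Eh'(m))^2\ge1-o(1)$. Hence $1/\eta\ge e(1-\gamma)$ for every $\gamma>0$.

(b) Choose the phase uniformly. The value $h(t,m)$ is a product of $m$ consecutive factors $d_{ij}$. For $m<M$, at most one factor differs from 1, and the values 0 and 2 are equally likely. Thus $\mathbb Eh(t,m)=1$.

At $r$ steps after an erasure, $\sum_mh^2$ equals $r+1$ if $r<M$, and $4M+(r-M+1)$ if $M\le r<2M$. Its mean is $(5M+1)/2$, so lemma 1 applies with $V=5/2$. □

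*Proof of theorem 3.* Divide time into blocks of length $L=\lceil M/(k-1)\rceil$, with a uniform random phase. Store the input sums of the current block and of the previous $k-1$ blocks, and let the weight be their total. The kernel is the indicator of the last $(k-1)L+r$ inputs, where $r$ is uniform on $\{1,\dots,L\}$. Lemma 1 applies with $V=1+1/(2k-2)$. □

## 6 Conclusion

With $k$ linear variables per connection, on-line covariance learning must lose a fraction $(4/\pi^2+o(1))/k$ of the batch capacity, and it need lose no more. A clock does not improve this constant, although it does improve the capacity when each connection has one variable.

Several tools in the proof are borrowed. Bounding a linear system through the rank of its past-to-future matrix is standard in model reduction [7]. Keeping the large components of a matrix and sampling the small ones without bias is the idea behind the optimal low-rank estimator of Benzing et al. [3]. Identity (8) is a gain–phase relation of the type introduced by Bode [4]. In our problem the mean kernel is not prescribed but only bounded below on a window, and the nonnegative sequence of lemma 3 is what makes the two bounds meet.

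The exact value of $\eta_k$ for fixed $k$ remains open, as does the best constant when all connections must be identical. The same kernel sums govern the signal and the crosstalk variance in the sparse coding of [1], but we have proved the capacity statements only for non-sparse items.
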